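# A Dichotomy for Length Generalization via Random Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy on random restrictions of long sequences is known to imply length generalization for *sparse* tasks, whose output is fixed by boundedly many input tokens. The known guarantee covers a single attention head with a near-maximal margin. It leaves open whether sparsity is a convenient assumption or a real limit.

We prove a dichotomy for every task over a finite vocabulary. Fix $p\in(0,1)$. Suppose a model sees only independent restrictions of the input, each keeping a token with probability at most $p$ and forgetting the original positions. If the task is sparse, a signed vote over a constant number of model calls recovers the output at every length. The constant depends only on $p$ and the sparsity, and any model that is accurate enough on the restrictions will do.

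If the task is not sparse, then for infinitely many $N$, one restriction gives worst-case advantage only $O(1/\sqrt N)$ on inputs of length at most $N$. For these $N$, a vote needs $\Omega(N)$ non-adaptive calls with answers from a fixed finite set, whatever auxiliary tasks the calls solve. The majority task attains both bounds.

## 1 Introduction

Transformers trained on short sequences often fail on longer ones, and the known remedies are sensitive to the task and the training setup (Kazemnejad et al., 2023; Zhou et al., 2024). A basic question is therefore when behavior on short inputs determines the answer on a long input.

Awasthi, Gupta, and Kumar (2025) approach this question through *random restrictions*, which shorten a sequence by dropping tokens at random. They study sparse tasks, where a few *anchor* tokens fix the output. Suppose a one-layer, one-head, attention-only model has a near-maximal margin on all but an $\varepsilon$ fraction of the length-$n$ restrictions that keep the anchors. They prove that its error at length $N$ is then $O(\varepsilon N/n)$. They ask for extensions to deeper architectures and more complex tasks, and for ways to avoid designing the auxiliary tasks by hand.

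These directions depend on how much a restriction reveals about the label of the full sequence. One might expect a continuous range of answers, from sparse tasks to tasks that depend on every token. We show that there is a gap.

**Our results.** We fix a finite vocabulary and a sampling rate $p\in(0,1)$, so that $1/p$ is the extrapolation factor. Restrictions do not carry the original position indices. The task is an arbitrary function of the sequence.

1. For an $s$-sparse task, a fixed *signed* vote over independent restrictions turns any model with error $\varepsilon$ on the restrictions into a predictor with error $O(\varepsilon)$, plus sampling error, on the full sequences. It needs no margin, architectural assumption, or knowledge of the anchors. Its constants are $\exp(O(p^{-8s}))$, independent of the length and the vocabulary.

2. Our main result is that every other task is, for infinitely many $N$, as hard as majority. One restriction gives worst-case advantage $O(1/\sqrt N)$. A vote needs $\Omega(N)$ non-adaptive calls with answers from a fixed finite set, even if the calls solve arbitrary auxiliary tasks.

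3. Sparsity is thus equivalent to conditions that look weaker. One is that only boundedly many single-token deletions change the label. Another is that bounded anchor sets preserve the label with probability $2/3$ at every sampling rate. Similarly, a binary model run directly at the long length obeys a margin-free polynomial error bound, with leading constant below two, only if the model itself is sparse.

The lower bounds concern what random restrictions reveal. They do not rule out length generalization on non-sparse tasks by other means.

Section 1.1 discusses earlier work, and Section 2 gives the definitions. Section 3 states the dichotomy and derives its consequences. Section 4 proves the main structural theorem, and Section 5 lists limitations and open questions.

### 1.1 Related Work

**Empirical Work.** Positional encodings and data formats strongly affect length generalization (Kazemnejad et al., 2023; Zhou et al., 2024). Other methods reuse a model that is reliable on short inputs, either by training on its own predictions (Lee et al., 2025) or by running it on parts of a long text (Eltahir et al., 2026). We analyze such reuse when the parts are independent random subsequences.

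**Theoretical Work.** Awasthi et al. (2025) and Golowich et al. (2025) give sufficient conditions for length generalization based on sparsity. Huang et al. (2025) prove asymptotic guarantees for an idealized learner, and Izzo et al. (2025) give quantitative bounds for one and two layers. Yang et al. (2026) show that no computable bound exists in general. These results concern particular model classes. Our dichotomy classifies the tasks and holds for all models.

**Techniques.** A restriction is a *trace* of the deletion channel. Trace reconstruction asks for the entire input (Batu et al., 2004), and its lower bounds use periodic strings with a defect (Holden and Lyons, 2020). We show that every non-sparse task contains a hard instance. The passage from such instances to a bound on votes follows the chi-square method of Acharya et al. (2020). The signed vote uses analytic continuation, as in lossy population recovery (Moitra and Saks, 2013) and in De et al. (2017) and Nazarov and Peres (2017).

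Gopalan et al. (2016) show that low sensitivity implies pointwise noise stability. One-sided sensitivity measures are studied by Knop et al. (2021) and Byramji et al. (2024). Our absorption property is a form of the identity defining the class DA of regular languages, and Lemma 4.3 is the classical alphabet induction for that class (Pin and Weil, 1997; Thérien and Wilke, 1998). The new step is to derive absorption from a weak statistical hypothesis, without assuming regularity.

## 2 A Framework for Random Restrictions

Let $\Sigma$ and $\Gamma$ be finite alphabets. A *task* is a function $f:\Sigma^*\to\Gamma$, such as the next-token function of a sequence-to-sequence problem. A *model* $\mathcal M$ is any map, possibly randomized, from $\Sigma^*$ to a finite set of answers. We write $\mathrm{Err}(\mathcal M,\mathcal D)=\Pr_{x\sim\mathcal D}[\mathcal M(x)\ne f(x)]$. The subsequence of $x$ at the positions in $S$ is denoted $x_S$.

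**Definition 2.1 (Sparse Functions; Awasthi et al., 2025).** A task $f$ is *$s$-sparse* if every $x$ has an *anchor set* $A(x)$ of at most $s$ positions such that $f(x_S)=f(x)$ whenever $S\supseteq A(x)$. It is *sparse* if it is $s$-sparse for some $s\ge1$.

### 2.1 Modeling Short-Context Access

**Definition 2.2 (Restriction).** The *restriction* $R_p(x)$ is the sequence $x_S$, where $S$ contains each position independently with probability $p$. For a sparse task, the *anchored restriction* is $x_{S\cup A(x)}$. We write $\mathcal D^p$ and $\mathcal D^{p,A}$ for their distributions when $x\sim\mathcal D$.

The $(N,n)$-perturbation of Awasthi et al. is $\mathcal D^{p,A}$ with $p=n/(N-s)$.

**Definition 2.3 (Vote).** A *vote at rate $p$* draws independent restrictions of $x$ at fixed rates, each at most $p$. It calls a model on each restriction and outputs an arbitrary function of the answers. The models are chosen in advance. They may differ between calls and may solve any auxiliary tasks.

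The next definition describes the obstruction to voting. For $h:\Sigma^*\to[0,1]$, write $h_p(x)=\mathbb E\,h(R_p(x))$.

**Definition 2.4 (Fragility).** A list of sequences $x^1,\dots,x^m$, with repetitions allowed, is *$C$-hidden around $x$* if every $h:\Sigma^*\to[0,1]$ satisfies
$$\sum_{i=1}^m\Big(\sqrt{h_p(x^i)}-\sqrt{h_p(x)}\Big)^2\le C.\tag{1}$$
A task is *fragile at rate $p$* if, for some $C$ and infinitely many $N$, there is such a list with $m\ge N/C$, with $x$ and all $x^i$ of length at most $N$, and with $f(x^i)\ne f(x)$ for every $i$.

## 3 Length Generalization Bounds

**Theorem 3.1 (Dichotomy).** *Let $f:\Sigma^*\to\Gamma$ be any task over finite alphabets, and fix $p\in(0,1)$.*

*(a) Suppose $f$ is $s$-sparse, and let $J=\lceil 6p^{-8s}\rceil$. There are rates $p_1,\dots,p_J\le p$ and a number $W\le22^J$, depending only on $s$ and $p$, with the following property. For every model $\mathcal M$ and every $r\ge1$, there is a vote with $r$ calls to $\mathcal M$ at each rate whose error on every distribution $\mathcal D$ is at most*
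$$5W\max_j\mathrm{Err}(\mathcal M,\mathcal D^{p_j})+100W^2/r.$$
*In particular, a constant number of calls to $f$ on restrictions predicts $f(x)$ with probability $2/3$ for every $x$. If $|\Gamma|=2$, one restriction suffices to predict $f(x)$ with probability $1/2+0.4/W$.*

*(b) Suppose $f$ is not sparse. There is a constant $C'=C'(f,p)$ such that both statements below hold for infinitely many $N$.*

- *Under some distribution on inputs of length at most $N$, no model predicts $f(x)$ from $R_p(x)$ with probability above $1/2+C'/\sqrt N$.*
- *A vote at rate $p$ that is correct with probability $2/3$ on every input of length at most $N$, and has at most $Q$ possible answers per call, makes at least $N/(C'Q)$ calls.*

The models in (b) may depend on $N$. The proof uses two results. The first is proved in Appendix A and the second in Section 4.

**Theorem 3.2 (Extrapolation Bound).** *For $s\ge1$, $p\in(0,1)$ and $J=\lceil6p^{-8s}\rceil$, there are rates $p_j\in(0,p]$ and real weights $w_j$, for $j\in[J]$, with $W:=\sum_j|w_j|\le22^J$. For every $s$-sparse task $f$, input $x$ and label $y$, they satisfy*
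$$\Big|\mathbf 1[f(x)=y]-\sum_jw_j\Pr[f(R_{p_j}(x))=y]\Big|\le0.1.$$

**Theorem 3.3 (Fragility).** *A non-sparse task over a finite input alphabet is fragile at every rate $p\in(0,1)$.*

*Proof of Theorem 3.1.* For (a), let $\hat q_j$ be the empirical distribution of the $r$ answers at rate $p_j$. Output the label with the largest score in the vector $\Phi=\sum_jw_j\hat q_j$.

Let $\varepsilon_j(x)$ be the probability that $\mathcal M$ and $f$ disagree on $R_{p_j}(x)$. Theorem 3.2 gives
$$\big|\mathbb E[\Phi_y\mid x]-\mathbf 1[f(x)=y]\big|\le0.1+\sum_j|w_j|\,\varepsilon_j(x).$$
By Markov's inequality, the last sum exceeds $0.2$ with probability at most $5W\max_j\mathrm{Err}(\mathcal M,\mathcal D^{p_j})$. Given $x$, we have $\mathbb E\|\Phi-\mathbb E\Phi\|_2^2\le W^2/r$. So some score deviates from its mean by more than $0.1$ with probability at most $100W^2/r$. Outside these two events, the true label scores at least $0.6$ and every other label at most $0.4$.

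For $\Gamma=\{-1,1\}$, choose $j$ with probability $|w_j|/W$, thin the given restriction to rate $p_j$, and output $\operatorname{sign}(w_j)f(R_{p_j}(x))$. The expected product of this output with $f(x)$ is at least $0.8/W$, which gives the last claim of (a).

For (b), Theorem 3.3 supplies $C$ and, for infinitely many $N$, a list as in Definition 2.4. Give mass $1/2$ to $x$ and mass $1/(2m)$ to each $x^i$. Let $h(z)$ be the probability that the model outputs the label $f(x)$ on $z$. Its accuracy is at most
$$\frac12+\frac1{2m}\sum_i|h_p(x)-h_p(x^i)|\le\frac12+\sqrt{\frac Cm}\le\frac12+\frac C{\sqrt N}.$$
Here we used (1), Cauchy–Schwarz, and $|a-b|\le2|\sqrt a-\sqrt b|$ for $a,b\in[0,1]$.

Now take a vote with $r$ calls. Lower rates can be simulated by further thinning, so each call is a randomized function of a rate-$p$ restriction. Let $P_j$ and $P_j^i$ be the distributions of answer $j$ on $x$ and on $x^i$. Summing (1) over all calls and answers shows that some $i$ satisfies
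$$\sum_j\Big\|\sqrt{P_j}-\sqrt{P^i_j}\Big\|_2^2\le\frac{CrQ}m.$$
This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation distance. A correct vote needs total variation at least $1/3$ between its answers on $x$ and on $x^i$. Hence $r\ge N/(9C^2Q)$. $\square$

**The rates in (b) are optimal.** Let $f(x)=1$ if $x\in\{a,b\}^*$ has more $a$'s than $b$'s, and $f(x)=0$ otherwise. This task is not sparse, since an anchor set of $a^{k+1}b^k$ must contain every $a$. Let $Z$ be the number of $a$'s minus the number of $b$'s in $R_p(x)$. Let $\phi(Z)$ be $Z/(2\sqrt N)$ clipped to $[-1,1]$.

If $f(x)=0$, symmetry and monotonicity give $\mathbb E\phi(Z)\le0$. If $f(x)=1$, then $Z$ dominates $Z_0+B$, where $Z_0$ is symmetric with variance at most $N/4$ and $B$ is an independent Bernoulli($p$) variable. Since $\Pr[|Z_0|\le\sqrt N]\ge3/4$, we get $\mathbb E\phi(Z)\ge2\gamma$ for $\gamma=3p/(16\sqrt N)$. Answering $1$ with probability $(1-\gamma)(1+\phi(Z))/2$ is therefore correct with probability at least $1/2+\gamma/4$ on every input of length at most $N$. A majority vote over $O(N)$ such calls succeeds with probability $2/3$.

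The phrase "infinitely many $N$" is also needed. Consider the task of testing whether $|x|$ belongs to a rapidly growing sequence $N_1<N_2<\cdots$. It is not sparse, but below length $N_{k+1}$ it agrees with an $(N_k+1)$-sparse task, to which (a) applies.

### 3.1 Extension to Weaker Notions of Sparsity

Say that $f$ is *$k$-stable* if every sequence has at most $k$ positions whose individual deletion changes its label. Such a task satisfies
$$\Pr[f(R_p(x))=f(x)]\ge p^k,\tag{2}$$
and the same holds if any fixed set of positions is always kept. To see this, let $g(S)=\mathbf 1[f(x_S)=f(x)]$ and $\pi(p)=\mathbb E\,g(S)$. Differentiating gives
$$p\,\pi'(p)=\mathbb E\sum_{i\in S}\big(g(S)-g(S\setminus\{i\})\big)\le k\,\pi(p),$$
where the sum omits any positions that are always kept. So $\pi(p)/p^k$ is non-increasing, and it equals $1$ at $p=1$.

**Corollary 3.4 (Characterizations of Sparsity).** *For a task $f$ over finite alphabets, the following are equivalent.*

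1. *$f$ is sparse.*
2. *$f$ is $k$-stable for some $k$.*
3. *There are sets $A(x)$ of bounded size such that $\Pr[f(x_{S\cup A(x)})=f(x)]\ge2/3$ for every $x$ and every sampling rate.*
4. *For some $p\in(0,1)$ and some $r$, one predictor recovers $f(x)$ with probability $2/3$, for every $x$, from $r$ complete independent restrictions at rate $p$.*

*Proof.* Condition 1 implies 2, because every position whose deletion changes the label lies in the anchor set. It implies 3 by definition and 4 by Theorem 3.1(a).

Conversely, each of 2–4 gives a predictor that uses one restriction, at some rate below $1$, and succeeds with probability $0.6$ on every input. By Theorem 3.1(b), this forces sparsity. For 2 and 3, apply $f$ to a restriction at a rate close to $1$. In case 2 use (2), and in case 3 note that this restriction keeps $A(x)$ with probability close to $1$.

For 4, draw one restriction at rate $1-(1-p)^r$. Assign to each surviving token an independent $p$-random subset of $[r]$, conditioned on being nonempty. This simulates the $r$ independent restrictions exactly. $\square$

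The dichotomy also applies to a model that is run directly on the long input.

**Corollary 3.5 (Direct Generalization).** *Let $\mathcal M:\Sigma^*\to\{0,1\}$ be a deterministic model. Then $\mathcal M$ is sparse if and only if there are $k$ and $C<2$ such that*
$$\mathrm{Err}(\mathcal M,\mathcal D)\le C\,p^{-k}\,\mathrm{Err}(\mathcal M,\mathcal D^{p,A})$$
*for all sparse binary tasks, choices of anchor sets, distributions $\mathcal D$ and rates $p$. If $\mathcal M$ is $k$-stable, the bound holds with $C=1$.*

*Proof.* Suppose $\mathcal M$ is $k$-stable, as every $k$-sparse model is, and that it errs on $x$. By (2), it repeats its answer on an anchored restriction with probability at least $p^k$. The true label is unchanged, which proves the bound.

Conversely, take $\mathcal D$ concentrated on $x$, and take the constant task $1-\mathcal M(x)$ with empty anchor sets. The bound gives $\Pr[\mathcal M(R_p(x))=\mathcal M(x)]\ge p^k/C$. For $p$ close to $1$, this exceeds $1/2$ by a constant. Theorem 3.1(b), applied to the function $\mathcal M$, shows that it is sparse. $\square$

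### 3.2 A Training Recipe for Arbitrary Architectures

For a sparse task, Theorem 3.1(a) gives a recipe that needs no anchors.

1. *Restrict:* Sample restrictions of long inputs at the rates $p_1,\dots,p_J$.
2. *Train:* Fit any model to the labels of these shorter sequences.
3. *Vote:* On a long input, combine the model's answers with the weights $w_j$.

The constant $W$ is very large. It can be replaced by a polynomial in $1/p$ if anchors are available during training and the predictor may choose which tokens to keep. The argument is the symmetric alternation of Russell and Sundaram (1998).

**Proposition 3.6 (Anchored Training).** *For an $s$-sparse task and any model $\mathcal M$, there is a predictor with error at most $2p^{-s}\,\mathrm{Err}(\mathcal M,\mathcal D^{p,A})$ on $\mathcal D$. It is not given the anchors. It uses only the answer distributions of $\mathcal M$ on rate-$p$ restrictions in which at most $2s$ chosen tokens are kept.*

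*Proof.* For position sets $A,B$ of size at most $s$, let $v(A,B)$ be the answer that $\mathcal M(x_{S\cup A\cup B})$ gives with probability above $1/2$, if there is one. Output $y$ if some $A$ has $v(A,B)=y$ for all $B$.

Suppose the error on anchored restrictions of $x$ is below $p^s/2$. Conditioning on $B\subseteq S$ shows that $v(A(x),B)=f(x)$ for every $B$. So $A(x)$ qualifies, and any other qualifying $A$ has answer $v(A,A(x))=f(x)$. Markov's inequality finishes the proof. $\square$

## 4 Non-Sparse Tasks Are Fragile

We now prove Theorem 3.3 for a fixed $p$. First we show that restrictions hide two kinds of edits. If a task is not fragile, almost all such edits preserve its label. We then use these edits to rearrange any violation of sparsity into a periodic sequence, where it gives a contradiction.

### 4.1 Hidden Edits

Regard $h=h(R_p(x))$ as a function of the random set of kept positions. If $\psi_1,\dots,\psi_m$ are independent functions of this set, Bessel's inequality and $\operatorname{Var}(h)\le\mathbb Eh$ give
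$$\sum_i\operatorname{Cov}(h,\psi_i)^2\le h_p(x)\cdot\max_i\mathbb E\psi_i^2.\tag{3}$$
We combine this with $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$. When $h_p(x)=0$, all the covariances vanish and no division is needed.

**Lemma 4.1 (Deletions).** *Let $B_1,\dots,B_m$ be disjoint sets of at most $\ell$ positions of $x$, and let $x^i$ be $x$ with $B_i$ deleted. This list is $(1-p)^{-\ell}$-hidden around $x$.*

*Proof.* Let $\psi_i$ be $(1-p)^{-|B_i|}$ times the indicator that all of $B_i$ is dropped. Then $h_p(x^i)-h_p(x)=\operatorname{Cov}(h,\psi_i)$ and $\mathbb E\psi_i^2\le(1-p)^{-\ell}$. Apply (3). $\square$

Insertions are harder to hide, since they can create subsequences that $x$ does not contain. They are hidden when the surrounding text is nearly periodic.

Let $\Delta\subseteq\Sigma$ have size $d\ge1$, and let $\mathbf e$ be a word listing each letter of $\Delta$ once. Consider a sequence
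$$x=\alpha\,\sigma_1\cdots\sigma_n\,\beta,\qquad\alpha,\beta\in\Sigma^*.$$
Each *slot* $\sigma_i$ is designated either a *period*, equal to $\mathbf e$, or a *defect*, equal to one letter of $\Delta$.

Put $\theta=\min(p,1-p)^d$, and let $H$ be the binary entropy in nats. Fix $\delta\in(0,\theta/2]$ so small that
$$H(\delta)+2\delta\ln(1/\theta)\le\theta/16.\tag{4}$$
Let $L^*=\lfloor\sqrt n\rfloor$. Call slot $i$ *calm* if $i+L^*-1\le n$ and, for each $L\le L^*$, the window $\sigma_i\cdots\sigma_{i+L-1}$ has at most $\delta L$ defects.

If there are $t$ defects in total, then at most $t/\delta+\sqrt n$ slots are not calm. Indeed, scan from the left. At each slot with a violating window, select that window and skip past it. The selected windows are disjoint, cover all such slots, and have total length at most $t/\delta$.

**Lemma 4.2 (Insertions).** *For each calm slot $i$, let $x^i$ be $x$ with $\mathbf e$ inserted just before $\sigma_i$. This list is $C$-hidden around $x$, where $C$ depends only on $p$ and $d$.*

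*Proof.* Call the surviving part of a slot its *piece*. Every piece is a subsequence of $\mathbf e$, and it determines which letters of its slot were kept. Each possible piece of a slot has probability at least $\theta$. We will use empty pieces to make room for the inserted period.

Fix a calm $i$. Let $t_L\le\delta L$ be the number of defects in its window of length $L$. In a restriction of $x^i$, let $\Lambda$ be the least $L\le L^*$ for which this window has more than $t_L$ empty pieces. Set $\Lambda=\infty$ if there is none. Since $\delta\le\theta/2$, a Chernoff bound gives
$$\Pr[\Lambda>L]\le\exp(-\theta L/8)\qquad(0\le L\le L^*).\tag{5}$$

On the event $\Lambda=L$, list the $L+1$ pieces of the inserted period and the window. Cross out the first $t_L+1$ empty pieces of the window. Assign the remaining $L-t_L$ pieces, in order, to the $L-t_L$ periods of the same window in $x$, and make its defects empty. This produces an outcome $\omega$ for that window of $x$ with exactly the same concatenation. Define
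$$\psi_{i,L}(\omega)=\frac{\Pr[\Lambda=L\text{ and the construction gives }\omega]}{\Pr[\text{the window of }x\text{ has outcome }\omega]}.$$
The other pieces are independent of these and have the same distribution in both sequences. Therefore
$$\mathbb E\big[h(R_p(x^i))\,\mathbf 1[\Lambda=L]\big]=\mathbb E[h\,\psi_{i,L}].\tag{6}$$

Next we bound $\psi_{i,L}$. A preimage of $\omega$ is determined by the locations of the crossed-out pieces. So there are at most $\binom L{t_L+1}\le L\exp(H(\delta)L)$ preimages.

Fix one of them. A piece moved from a period to a period contributes the same factor to both probabilities. The probability of $\omega$ has at most $2t_L$ other factors, coming from pieces of defects and from the emptied defects. Each is at least $\theta$. The preimage thus has probability at most $\theta^{-2t_L}$ times that of $\omega$. By (4), $\max\psi_{i,L}\le L\exp(\theta L/16)$. Since $\mathbb E\psi_{i,L}=\Pr[\Lambda=L]$, (5) gives
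$$\mathbb E\psi_{i,L}^2\le2L\exp(-\theta L/16).$$

For fixed $L$, the functions $\psi_{i,L}$ with $i$ in one residue class modulo $L$ depend on disjoint windows. Apply (3) to each class, and then apply the triangle inequality over $L$. For $\psi_i=\sum_{L\le L^*}\psi_{i,L}$, we obtain
$$\Big(\sum_i\operatorname{Cov}(h,\psi_i)^2\Big)^{1/2}\le\sqrt{h_p(x)}\sum_{L\ge1}\sqrt2\,L\exp(-\theta L/32)=:C_0\sqrt{h_p(x)}.$$

It remains to handle the event $\Lambda=\infty$, whose probability $\eta_i$ is at most $\eta=\exp(-\theta L^*/8)$. Set
$$a_i=h_p(x)+\operatorname{Cov}(h,\psi_i)=\mathbb E[h\psi_i]+\eta_ih_p(x)\ge0.$$
The covariance bound gives $\sum_i(\sqrt{a_i}-\sqrt{h_p(x)})^2\le C_0^2$. By (6), $|h_p(x^i)-a_i|\le\eta$, and hence $\sum_i(\sqrt{h_p(x^i)}-\sqrt{a_i})^2\le n\eta$. The quantity $n\eta$ is bounded in terms of $\theta$ alone. The triangle inequality now proves (1). $\square$

### 4.2 Absorption Implies Sparsity

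Fix a word $\mathbf e$ as above for each nonempty $\Delta\subseteq\Sigma$. Say that $f$ is *$K$-absorbing* if
$$f(\alpha\,u\,a\,v\,\beta)=f(\alpha\,u\,v\,\beta)\tag{7}$$
for every such $\Delta$, all $\alpha,\beta\in\Sigma^*$, all $a\in\Delta$, and all $u,v\in\Delta^*$ that each contain $\mathbf e^K$ as a subsequence.

**Lemma 4.3.** *If $f$ is $K$-absorbing for some $K\ge1$, then it is sparse.*

*Proof.* Put $s_0=0$ and $s_d=2Kd(s_{d-1}+1)$. We prove the following by induction on $d=|\Delta|$. Every $w\in\Delta^*$ has a set of at most $s_d$ positions such that deleting any other positions of $w$ preserves $f(\alpha w\beta)$, for all $\alpha,\beta$. The case $d=0$ is trivial. The case $\Delta=\Sigma$ gives the lemma.

Suppose first that $w$ does not contain $\mathbf e^{2K}$ as a subsequence. Match that word greedily from the left. This divides $w$ into fewer than $2Kd$ matched letters and at most $2Kd$ segments. Each segment omits the letter being sought, so the induction hypothesis applies to it. Keep the matched letters and the sets for the segments. Deletions can then be made one segment at a time.

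Otherwise write $w=uzv$, where $u$ is the shortest prefix and $v$ the shortest suffix containing $\mathbf e^K$. Greedy matching from the two ends divides $u$ and $v$ into $2Kd$ matched letters and $2Kd$ segments over smaller alphabets. Keep positions as before, and none in $z$. By (7), any letters of $z$ can be deleted one at a time. The segments are then handled by induction. $\square$

### 4.3 Proof of Theorem 3.3

Suppose that $f$ is neither sparse nor fragile. Sublists of hidden lists are hidden, so Lemmas 4.1 and 4.2 give the following bounds, uniformly over $x$ as $|x|\to\infty$.

- **(D)** For each fixed $\ell$, among any disjoint sets of at most $\ell$ positions, only $o(|x|)$ change the label when deleted.
- **(I)** In any decomposition into slots, only $o(|x|)$ calm slots change the label when a period is inserted before them.

By Lemma 4.3, property (7) fails for every $K$. Since $\Sigma$ is finite, one alphabet $\Delta$, of size $d$, gives failures for arbitrarily large $K$. Take $K$ large, and choose a shortest violating pair
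$$x=\alpha\,u\,a\,v\,\beta,\qquad x'=\alpha\,u\,v\,\beta,\qquad f(x)\ne f(x').$$
We call the displayed letter $a$ the *mark*.

**Step 1: The pair is nearly periodic.** Fix copies of $\mathbf e^K$ in $u$ and in $v$. Call a letter of $x$ *extra* if it is neither the mark nor in these copies. Deleting an extra letter from both sequences gives a shorter pair of the same form, whose labels must agree. So this deletion changes the label of $x$ or of $x'$. By (D), there are $o(|x|)$ extra letters. Hence $|x|=2dK+o(K)$.

Divide $uav$ into slots. Each of the $2K$ copies of $\mathbf e$ that is contiguous becomes a period. Every remaining letter, including the mark, becomes a defect. An extra letter interrupts at most one copy. So there are $o(K)$ defects, and $K-o(K)$ periods on each side of the mark.

**Step 2: The periods can be gathered together.** An *arrangement* is an interleaving of the same defects, in the same order, with the same number of periods on each side of the mark. Placed between $\alpha$ and $\beta$, it gives a sequence $y$ with the mark and a sequence $y'$ without it. Call it *good* if $f(y)=f(x)$ and $f(y')=f(x')$.

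The original arrangement is good. Choose a good arrangement that maximizes the number of pairs consisting of a defect and a later period.

Consider the periods on one side of the mark. By (D), all but $o(K)$ of them can be deleted individually without changing either label. Delete the leftmost such period.

In the resulting pair, all but $o(K)$ periods on this side are calm in both sequences. By (I), all but $o(K)$ of those can be duplicated individually without changing either label. Duplicate the rightmost such period.

The result is again a good arrangement. The deleted period was among the first $o(K)$ on its side, and the duplicated one was among the last $o(K)$. A defect between them would increase the count that we maximized. So there is none, and the maximizing arrangement has $K-o(K)$ consecutive periods on this side.

The argument applies to both sides. With $k=\lceil K/2\rceil$, we can therefore write
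$$y=\alpha'\mathbf e^k\,w\,\mathbf e^k\beta',\qquad y'=\alpha'\mathbf e^k\,w'\,\mathbf e^k\beta',$$
where $w,w'\in\Delta^*$, both sequences have length at most $3dK$, and $f(y)\ne f(y')$.

**Step 3: The two runs can be lengthened.** Let $z\in\{w,w'\}$, and define
$$F_z(i,j)=f(\alpha'\mathbf e^i\,z\,\mathbf e^j\beta'),\qquad T=\{(i,j):k\le\min(i,j),\ \max(i,j)\le3\min(i,j)\}.$$
For $(i,j)\in T$, this sequence has length at most $10d\min(i,j)$. If $F_z(i-1,j)\ne F_z(i,j)$, then deleting any one of the first $i$ periods changes the label. For large $K$, this contradicts (D) with $\ell=d$. The same holds for $j$. Since $T$ is connected under unit steps, $F_z$ is constant on $T$.

**Step 4: The middle cannot matter.** Now fix $K$, let $g=|z|+1$, and let $M\to\infty$. The word $z$ is a subsequence of $\mathbf e^g$. For each multiple $i$ of $g$ in $[M/3,M/2]$, we can therefore delete letters from periods $i+1,\dots,i+g$ of $\alpha'\mathbf e^M\beta'$ to obtain
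$$\alpha'\mathbf e^i\,z\,\mathbf e^{M-i-g}\beta'.$$
For large $M$ we have $(i,M-i-g)\in T$, so this sequence has label $F_z(k,k)$.

These are $\Omega(M)$ disjoint deletions, each of size at most the constant $dg$. By (D), one of them preserves the label. Thus $f(\alpha'\mathbf e^M\beta')=F_z(k,k)$ for all large $M$. Taking $z=w$ and $z=w'$ gives $f(y)=f(y')$, a contradiction. $\square$

## 5 Conclusion

Over a finite vocabulary, sparsity exactly characterizes the tasks that can be solved at every length from boundedly many independent restrictions. Every other task is, at infinitely many lengths, as hard to read from restrictions as majority. This supports the sparsity assumption of Awasthi et al. and limits what different auxiliary tasks can achieve in a vote.

The results have limitations. The lower bounds use worst-case inputs, and they exclude position indices, adaptive calls, and correlated views such as a partition into chunks. The constant-size vote has very large constants. We do not show that gradient descent finds a stable model, or that an arbitrary deep transformer generalizes when run directly. Finding the best sparsity bound for a $k$-stable task, and an analogous dichotomy for natural input distributions, remain open.

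## A Proof of Theorem 3.2

We show that the probability of a label, as a function of the sampling rate, extends to a bounded analytic function. We then interpolate its value at rate $1$.

**Analytic continuation.** Consider a function $g:2^V\to\{0,1\}$ on a finite set $V$ with the *anchor property*: every $U\subseteq V$ has a subset $A$ of size at most $s$ such that $g(S)=g(U)$ whenever $A\subseteq S\subseteq U$. The function $g(S)=\mathbf 1[f(x_S)=y]$ has this property. So does any function obtained from it by fixing some elements to be present or absent. Define
$$\pi_g(z)=\sum_{S\subseteq V}g(S)\,z^{|S|}(1-z)^{|V\setminus S|}.$$
We claim that for complex $z$,
$$|\pi_g(z)-g(V)|\le1\qquad\text{whenever }|z-1|\le\rho:=\frac1{4s}.\tag{8}$$

We use induction on $|V|$. Let $A$ be an anchor set for $V$. If $A$ is empty, then $g$ is constant. Otherwise, for $B\subseteq A$, define $g_B(S)=g(S\cup B)$ on subsets of $V\setminus A$. Since $g_A$ is identically $g(V)$,
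$$\pi_g(z)-g(V)=\sum_{B\subsetneq A}z^{|B|}(1-z)^{|A\setminus B|}\big(\pi_{g_B}(z)-g(V)\big).$$
By induction, each last factor has modulus at most $2$. The moduli of the coefficients sum to
$$(|z|+|1-z|)^{|A|}-|z|^{|A|}\le s\rho(1+2\rho)^{s-1}\le\tfrac14\exp(\tfrac12)<\tfrac12.$$
This proves (8).

For $\lambda\in(0,1]$, sampling in two stages gives the polynomial identity $\pi_g(\lambda z)=\mathbb E\,\pi_{g|_U}(z)$, where $U\subseteq V$ is sampled at rate $\lambda$. Hence $|\pi_g(\lambda z)|\le2$ whenever $|z-1|\le\rho$.

Using the principal branch, set
$$G(\zeta)=\pi_g\big((1-\zeta)^{1/(8s)}\big)\qquad(|\zeta|<1).$$
Here $|1-\zeta|<2$ and $|\arg(1-\zeta)|<\pi/2$. So $(1-\zeta)^{1/(8s)}=\lambda\exp(u)$ for some $\lambda\in(0,1]$ and some $u$ with
$$|u|\le\frac{\sqrt{(\ln2)^2+\pi^2/4}}{8s}<\frac{0.215}s.$$
It follows that $|\exp(u)-1|\le\rho$. Thus $G$ is analytic on the unit disk, $|G|\le2$ there, and $G(0)=g(V)$.

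**Interpolation.** Put $\tau=p^{8s}$, so that $J=\lceil6/\tau\rceil$. For $j\in[J]$, define
$$\zeta_j=1-\frac{\tau(J+j)}{2J},\qquad p_j=(1-\zeta_j)^{1/(8s)}\le p.$$
Then $G(\zeta_j)=\Pr[f(R_{p_j}(x))=y]$. Let
$$\mathcal B(\zeta)=\prod_{j=1}^J\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad w_j=-\frac{\mathcal B(0)}{\zeta_j\,\mathcal B'(\zeta_j)}.$$
Integrate $\mathcal B(0)G(\zeta)/(\zeta\mathcal B(\zeta))$ over circles whose radius tends to $1$, on which $|\mathcal B|\to1$ uniformly. The residue theorem gives
$$\Big|G(0)-\sum_jw_jG(\zeta_j)\Big|\le2|\mathcal B(0)|\le2(1-\tau/2)^J\le2\exp(-3)<0.1.$$

Finally, $|\zeta_i-\zeta_j|=|i-j|\tau/(2J)$ and $1-\zeta_i\zeta_j\le2\tau$. Therefore
$$|\mathcal B'(\zeta_j)|\ge\frac{(j-1)!\,(J-j)!}{(4J)^{J-1}}.$$
Since $|\mathcal B(0)/\zeta_j|\le1$, summing over $j$ yields
$$W\le\frac{(8J)^{J-1}}{(J-1)!}\le22^J.$$
The rates and weights depend only on $s$ and $p$, as required. $\square$
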